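\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lhat}{\hat{\lambda}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Risk-Controlling Prediction Sets from a Reused Calibration Set:\\ The Price of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-free risk control assumes that a model is chosen independently of the data that calibrate it. In practice, models are revised in light of earlier calibrations and then calibrated again on the same data. We determine how much data this requires. To calibrate $k$ adaptively chosen models, each to within $\eps$ of its target risk, the necessary and sufficient sample size is $k/\eps+1/\eps^2$, up to logarithmic factors in the second term. When the first term dominates, its constant is exactly one: every calibration uses up one point from a window of probability $\eps$. A fresh holdout set for each model would instead cost $k/\eps^2$. The lower bound applies to all randomized procedures, so the $\sqrt{k}$ scaling familiar from adaptive data analysis is unattainable for a real-valued threshold. We then drop the monotonicity requirement. For families of dimension $d$, the sample size is $kd/\eps+d/\eps^2$ up to logarithmic factors, and the same law governs $k$ adaptively chosen agnostic learning problems of VC dimension $d$.
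\end{abstract}

\section{Introduction}

A holdout set can turn a black-box predictor into one with a guarantee. Bates, Angelopoulos, Lei, Malik and Jordan \cite{rcps} showed how to tune the size of a prediction set so that its expected loss is, with high probability, below a chosen level. Their \emph{risk-controlling prediction sets} (RCPS) need no assumptions on the model or the distribution. They do need the model to be independent of the calibration data.

That condition rarely survives the first deployment. Consider a hospital that owns one set of expertly annotated scans and uses it to calibrate a segmentation model. The developers see the resulting threshold, find the sets too large, and revise the model. The next release is calibrated on the same scans, and so is the one after it. Every release is used on patients, so every release needs a guarantee, but only the first is independent of the scans. The hospital could annotate a new holdout set each time. We ask how much of that expense is necessary.

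Formally, a calibration procedure holds $n$ i.i.d.\ points from a distribution $P$. In rounds $t=1,\dots,k$, an \emph{analyst} submits a nested family of set-valued predictors indexed by a real parameter $\lambda$, a bounded loss, and a level $\alpha_t$. Write $R_t(\lambda)$ for the resulting risk. The procedure returns a value $\lhat_t$. The analyst may know $P$, may randomize, and may use all earlier outputs in any way, but does not see the sample.

\begin{definition}[Reusable calibration]\label{def}
A procedure is \emph{$(k,\eps,\delta)$-reusable} if, for every $P$ and every analyst, with probability at least $1-\delta$ the following hold for all $t\le k$:
\[
R_t(\lhat_t)\le\alpha_t\quad\text{(validity)},\qquad
R_t(\lambda)\ge\alpha_t-\eps\ \text{ for all }\lambda<\lhat_t\quad\text{(tightness)}.
\]
\end{definition}

Validity makes every output an RCPS. Tightness excludes sets that are needlessly large; for a continuous risk, it says that the risk attained is within $\eps$ of the target. One calibration needs order $1/\eps^2$ points. We show that, in the long run, each further calibration needs $1/\eps$.

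\subsection*{Related work}

RCPS extend tolerance regions \cite{wilks,tukey} and are closely related to conformal prediction \cite{vovk}. Later work treats non-monotone losses \cite{ltt}, control in expectation \cite{crc}, sharper confidence bounds \cite{ming}, and selection among a given collection of conformal sets \cite{hegazy}. In these works the candidate models are specified without reference to the calibration data. To our knowledge, the only published way to satisfy Definition~\ref{def} for a real parameter is to use a new holdout set in each round, at a cost of order $k\log(k/\delta)/\eps^2$.

Data reuse is the subject of adaptive data analysis \cite{dwork}. Differential privacy allows $k$ adaptively chosen means to be estimated from $\widetilde O(\sqrt k/\eps^2)$ points \cite{bassily}, and order $\sqrt k/\eps$ points are necessary \cite{hu,su}. See \cite{lt,gribelyuk} for recent work on this gap and \cite{cohen} for deterministic mechanisms. Private methods also handle quantiles and prediction sets on a finite grid \cite{fs,pps}. They do not extend to the real line, where private threshold selection is impossible \cite{bnsv,almm}. This leaves open whether some other method can reuse data at sublinear cost. We show that none can.

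Our arguments borrow several ideas. Drawing candidates from expendable data and choosing among them with protected data comes from semi-private learning \cite{bns,abm}; see also \cite{hopkins}. Checking one sample against another and updating only upon disagreement is in the spirit of the reusable holdout \cite{dwork} and private multiplicative weights \cite{hr}. We use the exponential mechanism \cite{mt}, with an accounting similar to target charging \cite{cl}. The lower bound follows the plan of Hardt and Ullman \cite{hu}, who mask their queries and discard sample points as these are identified. That a threshold can betray a sample point was shown in \cite{bnsv}, and our use of Ramsey's theorem is inspired by \cite{almm}.

\subsection*{Our contribution}

Our main result is the sample size for reusable calibration, with its leading constant (Theorem~\ref{thm:size}). It rests on two nearly matching binomial conditions. Every reusable procedure must satisfy
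\[
\Pr\big(\Bin(n,\eps)\ge k\big)\ge1-\delta,
\]
and an explicit procedure succeeds under essentially this condition once a reserve of data has been set aside. We then give upper and lower bounds, matching up to logarithmic factors, for non-monotone families with many parameters (Theorem~\ref{thm:general}) and for repeated agnostic learning (Theorem~\ref{thm:learn}). In each case the slow rate $1/\eps^2$ is paid once and the fast rate $1/\eps$ is paid in every round.

\section{Calibration by Proposal and Review}

This section gives the procedure in terms of a subroutine that is constructed in Section~\ref{sec:referee}.

\subsection{Setting and notation}

Data points are pairs $z=(x,y)$ in a measurable space $\Z$, and $Pf$ denotes the mean of $f$ under $P$. Throughout, $0<\eps\le1/48$ and $0<\delta\le1/4$. The letters $C$ and $c$ denote positive absolute constants.

A \emph{request} consists of set-valued predictors $\{\T_\lambda\}_{\lambda\in\Lambda}$, a loss $L$ with values in $[0,1]$, and a level $\alpha\in[\eps,1]$. We put
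\[
\ell_\lambda(z)=L(y,\T_\lambda(x)),\qquad R(\lambda)=P\ell_\lambda .
\]
Until Section~\ref{sec:general}, $\Lambda$ is a closed subset of $[-\infty,\infty]$, and $\lambda\mapsto\ell_\lambda(z)$ is nonincreasing, right-continuous, and zero at $\lambda_{\max}=\max\Lambda$. We do not require $R$ to be continuous. Let $\ell^-_\lambda=\inf_{\lambda'<\lambda}\ell_{\lambda'}$, with $\inf\emptyset=1$, and let $R^-(\lambda)=P\ell^-_\lambda$. Tightness of $\lambda$ is then the inequality $R^-(\lambda)\ge\alpha-\eps$.

The subroutine answers questions of the following kind.

\begin{definition}[Selection query]
A \emph{selection query of size $M$} consists of a set $F$ of at most $M$ functions $\Z\to[0,1]$, a set $O$ of at most $M$ options, and a score $s:O\times\R^F\to\R$ with $|s(o,e)-s(o,e')|\le\|e-e'\|_\infty$. Write $s(o,P)$ for the score at $e=(Pf)_{f\in F}$. An answer $o$ is \emph{$a$-accurate} if $s(o,P)\le\min_{o'}s(o',P)+a$.
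\end{definition}

A \emph{referee} is an algorithm that answers such queries from a sample. It is \emph{$(a,\delta)$-accurate for $q$ queries} if, for every $P$ and every adaptive way of choosing $q$ queries, all answers are $a$-accurate with probability at least $1-\delta$.

\subsection{The procedure}

We divide the data into a \emph{reserve} of $n_0$ points, which only the referee reads, and a \emph{queue} of $n_1$ points, which are used once each. Fix $0<a<\eps/4$.

\begin{algo}[Proposal and review]\label{alg:main}
Given a request, repeat the following steps until a proposal is accepted.
\begin{enumerate}
\item Remove the next point $Z$ from the queue, draw $U\sim\mathrm{Unif}(0,1)$, and propose
\[
\xi=\min\{\lambda\in\Lambda:\ell_\lambda(Z)\le U\}.
\]
\item Send the referee the query with $F=\{\ell_\xi,\ell_\xi^-\}$ and scores
\[
s(\text{accept},e)=\max\big\{e(\ell_\xi)-\alpha,\ \alpha-\eps-e(\ell^-_\xi)\big\},\qquad s(\text{reject},e)=-a .
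\]
\end{enumerate}
Return the accepted proposal. If the queue runs out or the referee stops, return $\lambda_{\max}$.
\end{algo}

For the coverage loss, the proposal is the conformal score of $Z$. For any loss its survival function is $R$, so a proposal is acceptable with probability at least about $\eps$.

\begin{theorem}[Validity and tightness]\label{thm:valid}
Suppose the referee is $(a,\delta')$-accurate for $n_1$ queries of size two. Then all outputs of Algorithm~\ref{alg:main} are valid with probability at least $1-\delta'$. The algorithm is $(k,\eps,\delta)$-reusable whenever
\[
\delta'+\Pr\big(\Bin(n_1,\eps-4a)<k\big)\le\delta .
\]
\end{theorem}

Proofs are collected in Appendix~\ref{app}.

\begin{remark}
Validity does not depend on the number of requests. An analyst who submits too many receives conservative sets.
\end{remark}

\section{Reweighting the Reserve}\label{sec:referee}

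The referee of Algorithm~\ref{alg:main} faces about $k/\eps$ queries. The standard bound of $\sqrt q/a^2$ points for $q$ queries \cite{bassily} is too weak for our purpose, so we construct a referee that repairs overfitting as it occurs.

\subsection{A chain of weighted samples}

We cut the reserve into blocks $0,\dots,m$ of $b$ points each, with empirical distributions $P_0,\dots,P_m$. Block $0$ answers the queries, and block $j+1$ checks block $j$. When two neighbors disagree, both are reweighted toward each other, the higher one by half as much. Disagreements become geometrically rarer along the chain, so the last block stays close to $P$.

Given $q,M,a,\delta$, let $m$ be the least positive integer with $2^m\ge(7(m+1)/a)^2$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
K=2^m,\qquad \gamma=\frac{a}{7(m+1)},\qquad \beta=\frac{\delta\gamma}{400(m+1)},\qquad u=\log\frac1\beta,\\
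\tau=\log\frac{4M(m+1)(q+K)}{\beta},\qquad Q=q+6K(m+1)+10uK,\qquad b=\Big\lceil\frac{36\,\tau\sqrt{uQ}}{\gamma}\Big\rceil .
\end{gathered}
\end{equation}
The minimality of $m$ gives $1\le\gamma^2K\le2$. The referee keeps a counter $N$ and functions $h_0,\dots,h_m$ on $\Z$, all initially zero. With $\mathrm{clip}(x)=\max\{-1,\min\{1,x\}\}$, block $j$ estimates $Pf$ by
\[
e_j(f)=P_j\big[(1-\mathrm{clip}(h_j))\,f\big].
\]

\begin{algo}[Referee]\label{alg:ref}
Given a query $(F,O,s)$:
\begin{enumerate}
\item Draw either ``pass'' or a triple $(j,\sigma,f)$ with $0\le j<m$, $\sigma=\pm1$ and $f\in F$. The probabilities are proportional to $1$ for ``pass'' and, for a triple, to
\[
\exp\Big\{\tau\Big(\frac{\sigma\,(e_j(f)-e_{j+1}(f))}{\gamma}-2\Big)\Big\}.
\]
\item If a triple is drawn, set $h_j\gets h_j+\sigma\gamma f$, $\ h_{j+1}\gets h_{j+1}-\sigma\gamma f/2$ and $N\gets N+2^j$. Stop permanently if $N\ge K$, and otherwise return to step 1.
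\item If ``pass'' is drawn, answer $o\in O$ with probability proportional to $\exp\{-\tau s(o,e_0)/\gamma\}$.
\end{enumerate}
\end{algo}

\begin{prop}[Accuracy of the referee]\label{prop:ref}
For $a\le1/2$, Algorithm~\ref{alg:ref} is $(a,\delta)$-accurate for $q$ queries of size $M$, where stopping counts as a failure. Its sample size satisfies
\[
n_0=(m+1)b\le C\log\frac{Mq}{a\delta}\left(\frac{1}{a^2}\log^4\frac1{a\delta}+\frac{\sqrt q}{a}\log^{5/2}\frac1{a\delta}\right).
\]
\end{prop}

Only the values of $h_j$ on block $j$ need to be stored, so the running time is polynomial in $n_0$, $q$ and $M$. Estimating a single mean is a special selection query, and the resulting rate is the one discussed in \cite{gribelyuk}. We claim no priority for that case. Section~\ref{sec:general} needs the version above, which allows exponentially large $M$.

\subsection{How many calibration points are necessary?}

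The queue is the expensive part of Algorithm~\ref{alg:main}, and one might hope to avoid it by rounding or perturbing the outputs. The next theorem rules this out.

\begin{theorem}[A binomial condition is necessary]\label{thm:lower}
Let the response space be countably infinite. If a procedure with $n$ points is $(k,\eps,\delta)$-reusable, even only for the coverage loss $L(y,\mathcal S)=\ind{y\notin\mathcal S}$, then
\[
\Pr\big(\Bin(n,\eps)\ge k\big)\ge1-\delta .
\]
\end{theorem}

In the proof, the analyst picks a subpopulation of mass just above $\eps$ and forces every threshold to fall inside it. The scores are arranged so that the procedure can place a threshold there only next to one of its own sample points. The analyst then discards a small neighborhood of that threshold. Thus $k$ successful rounds require $k$ sample points in the subpopulation.

Let $n^*(k,\eps,\delta)$ be the least $n$ for which a reusable procedure exists on every space $\Z$. Combining the results so far gives our main theorem.

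\begin{theorem}[Sample size for reusable calibration]\label{thm:size}
For every $k\ge1$ and $\rho\in(0,1]$,
\[
\max\Big\{\frac{k-2\sqrt k}{\eps},\ \frac{c}{\eps^2}\Big\}\ \le\ n^*(k,\eps,\delta)\ \le\ (1+\rho)\frac k\eps+\frac{C}{\rho^3\eps^2}\log^7\frac{k}{\rho\eps\delta}.
\]
In particular, for fixed $\delta$, we have $n^*=(1+o(1))\,k/\eps$ whenever $k\eps/\log^7(k/\eps)\to\infty$.
\end{theorem}

Equivalently, the best achievable $\eps$ is $k/n+1/\sqrt n$, up to logarithmic factors in the second term, whereas splitting the sample gives $\sqrt{k/n}$. Up to these factors, $\sqrt n$ adaptive calibrations cost no more than one.

\begin{remark}\label{rem:grid}
The linear term comes from the unlimited resolution of $\lambda$. If $|\Lambda|\le M$, one selection query settles a request: the score $\max\{R(\lambda)-\alpha,\ \alpha-\eps-R^-(\lambda)\}$ has minimum at most $-\eps/2$. Proposition~\ref{prop:ref} then gives the sample size $\widetilde O((\sqrt k/\eps+1/\eps^2)\log M)$. By Theorem~\ref{thm:lower}, no sublinear bound can hold uniformly in $M$.
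\end{remark}

\section{Beyond Nested Families}\label{sec:general}

Many calibration problems have several parameters, such as one threshold per class, or a loss that is not monotone. We now let $\Lambda$ be an arbitrary set. Since $\Lambda$ has no order, a request also specifies a cost $c_\lambda:\Z\to[0,1]$, for example the normalized size of $\T_\lambda(x)$. Validity is defined as before, and tightness becomes
\begin{equation}\label{eq:tight}
Pc_{\lhat}\le\inf\{Pc_\lambda:R(\lambda)\le\alpha-\eps\}+\eps .
\end{equation}
We keep a designated element $\lambda_{\max}$ with zero loss. A request has \emph{dimension at most $d$} if each of the two classes of sets
\[
\{(z,r):r<\ell_\lambda(z)\},\ \lambda\in\Lambda,\qquad\text{and}\qquad\{(z,r):r<c_\lambda(z)\},\ \lambda\in\Lambda,
\]
has VC dimension at most $d$. We make the usual measurability assumptions on VC classes.

In each round, the procedure spends a batch of queue points to reduce $\Lambda$ to a finite list. The batch is far too small to estimate risks, but it suffices to tell which predictors behave alike. The referee then chooses from the list.

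\begin{theorem}[Non-monotone families]\label{thm:general}
For requests of dimension at most $d$, there is a $(k,\eps,\delta)$-reusable procedure with
\[
n\le C\,\frac{k\,(d\log(1/\eps)+\log(k/\delta))}{\eps}+\frac{Cd}{\eps^2}\log^7\frac{kd}{\eps\delta}.
\]
If the feature and response spaces are countably infinite, every such procedure has $n\ge c\,(kd/\eps+d/\eps^2)$.
\end{theorem}

\section{Other Learning Tasks}

The same argument applies when the data are reused for training. Fix a class $\HH$ of binary classifiers on a space $\mathcal V$. In round $t$, the analyst submits a map $\phi_t:\Z\to\mathcal V\times\{0,1\}$ that turns a data point into features and a label. The procedure may return any function $g_t:\mathcal V\to[0,1]$, not necessarily in $\HH$. The error of $g$ is $\mathrm{err}_t(g)=\E|g(V)-Y'|$, where $(V,Y')=\phi_t(Z)$.

Let $n^*_\HH(k,\eps,\delta)$ be the least sample size that guarantees, on every space $\Z$ and with probability at least $1-\delta$, that $\mathrm{err}_t(g_t)\le\inf_{h\in\HH}\mathrm{err}_t(h)+\eps$ for all $t\le k$.

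\begin{theorem}[Agnostic learning with reused data]\label{thm:learn}
Let $\HH$ have VC dimension $d\ge1$.
\begin{enumerate}
\item[(a)] We have
\[
\frac{cd}{\eps^2}\le n^*_\HH\le C\,\frac{k\,(d+\log(k/\delta))}{\eps}+\frac{Cd}{\eps^2}\log^7\frac{kd}{\eps\delta}.
\]
\item[(b)] If $\HH$ has infinite Littlestone dimension, then $n^*_\HH\ge ck/\eps$.
\item[(c)] If $\HH$ consists of the classifiers $(j,v)\mapsto\ind{v>\lambda_j}$ on $\{1,\dots,d\}\times\R$, then $n^*_\HH\ge ckd/\eps$. The same bound holds for halfspaces in $\R^{2d}$.
\end{enumerate}
\end{theorem}

For halfspaces, the bounds agree up to a constant once $d\ge\log(k/\delta)$ and the term in $k$ dominates. The cost of one more \emph{agnostic} problem is then of order $d/\eps$, which is the sample complexity of one \emph{noiseless} problem. The hypothesis in (b) is natural, since classes of finite Littlestone dimension are privately learnable \cite{blm} and so fall within the scope of privacy-based methods.

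The ranking and metric-learning risks of \cite{rcps}, which involve two test points, are also covered when their losses are bounded. Grouping the data into disjoint pairs gives an i.i.d.\ sample from $P\otimes P$, and our upper bounds double.

\section{Discussion}

A calibration set wears out with use, at a rate that can be identified. Estimating risks to within $\eps$ takes about $1/\eps^2$ points, and that investment can be shared by many adaptively chosen models. Publishing a real-valued threshold uses up a further $1/\eps$ points, and this cost cannot be shared.

These are worst-case statements. The lower bound uses scores of enormous numerical resolution, and Remark~\ref{rem:grid} shows that a fixed grid is eventually cheaper. We have not optimized the constants or logarithms in the size of the reserve, and they are too large for routine use. The exact order of that term remains to be determined, as does the need for the factor $\log(1/\eps)$ in Theorem~\ref{thm:general}.

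\appendix
\section{Proofs}\label{app}

\subsection{Proposal and review}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The queue and the variables $U$ are independent of the reserve. We may therefore regard them as the private randomness of whoever queries the referee. With probability at least $1-\delta'$, all answers are $a$-accurate.

On this event, an accepted proposal has $s(\text{accept},P)\le s(\text{reject},P)+a=0$, so it is valid and tight. Since $\lambda_{\max}$ is valid, the first claim follows. Call a proposal \emph{good} if $s(\text{accept},P)<-2a$. On the same event, every good proposal is accepted.

Condition on everything that precedes a proposal. The request is then fixed, and
\[
\Pr(\xi>\lambda)=\Pr(\ell_\lambda(Z)>U)=R(\lambda).
\]
Hence $\xi$ has the law of $\xi'=\min\{\lambda:R(\lambda)\le U'\}$, where $U'$ is uniform. We have $R(\xi')\le U'\le R^-(\xi')$, so $\xi'$ is good whenever $\alpha-\eps+2a<U'<\alpha-2a$. Each proposal is thus good with conditional probability at least $\eps-4a$.

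If fewer than $n_1$ proposals are made, extend the sequence of indicators of goodness by ones. Their sum stochastically dominates $\Bin(n_1,\eps-4a)$. If all answers are accurate and this sum is at least $k$, every request ends with an accepted proposal.
\end{proof}

\subsection{The referee}

The first lemma says that a data point is exposed only when a draw selects an outcome whose weight depends on that point.

\begin{lemma}\label{lem:lr}
Generate a path from the root to a leaf of a finite tree by choosing each edge with probability proportional to a positive weight. Let $\mu$ and $\mu'$ be the laws of the path under two systems of weights. Suppose that some edges are marked, that the weights agree on unmarked edges, and that their logarithms differ by at most $\eta$ on marked edges. Suppose every path has at most $J$ marked edges, where $J\ge5u$ and $5J\eta^2\le u$. Then
\[
\mu\big\{\log(\mu/\mu')>2\eta\sqrt{5uJ}\big\}\le e^{-u}.
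\]
\end{lemma}

\begin{proof}
Let $r=\sqrt{u/(5J\eta^2)}$ and $\theta=5r^2\eta^2$. Then $r\ge1$ and $\theta\le r\eta\le1/5$.

Fix a node, and let $p$ and $p'$ be the two laws of the next edge. Let $I$ indicate a marked edge and put $\pi=\E_pI$. We can write $p'=pe^{x}/\E_pe^x$ with $|x|\le\eta I$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{align*}
\E_p\big[(p/p')^re^{-\theta I}\big]&=(\E_pe^x)^r\,\E_pe^{-rx-\theta I}\\
&\le\exp\big\{r\E_px+r\eta^2\pi-r\E_px-\theta\pi+(2r\eta)^2\pi\big\}\le1 .
\end{align*}
Iterating along the path gives $\E_\mu(\mu/\mu')^r\le e^{\theta J}$. Markov's inequality finishes the proof, because $(\theta J+u)/r=2\eta\sqrt{5uJ}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
The bound on $n_0$ follows from \eqref{eq:par}, since $m$ and $u$ are $O(\log(1/(a\delta)))$ and $K\le2/\gamma^2$. For accuracy, we condition on the randomness of the questioner, so that each query is a function of the earlier answers.

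\emph{An idealized run.} Add a level $m+1$, with its own function $h_{m+1}$ and with $e_{m+1}(f)=Pf$ at all times. Allow triples with $j=m$ in step 1. Such a triple makes $N\ge K$ and stops the run. Conditionally on not drawing one, step 1 has its original law. The two runs can therefore be coupled to agree until the idealized one stops, and it suffices to analyze the idealized run.

Call the sequence of all draws and answers the \emph{transcript}. Step 1 is executed at most $q+K$ times, so transcripts are the paths of a finite tree. The transcript determines the functions $h_j$ and the event $A$ that the run stops. At all times,
\begin{equation}\label{eq:inv}
N\le2K,\qquad\sum_{j=0}^{m+1}2^jh_j\equiv0,\qquad2^j\|h_j\|_\infty\le\gamma N\le2\gamma K .
\end{equation}

\emph{Unlikely draws.} Call $\sigma(e_j(f)-e_{j+1}(f))$ the \emph{gap} of a triple. Let $E$ be the event that one of the following ever happens:
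\begin{itemize}
\item a triple with gap below $\gamma$ is drawn;
\item ``pass'' is drawn while some gap exceeds $3\gamma$;
\item an answer $o$ has $s(o,e_0)>\min_{o'}s(o',e_0)+\gamma$.
\end{itemize}
In a single draw, these have probabilities at most $2M(m+1)e^{-\tau}$, $e^{-\tau}$ and $Me^{-\tau}$. Hence $\Pr(E)\le\beta$.

Outside $E$, we have $|e_0(f)-Pf|\le3(m+1)\gamma$ for all $f\in F$ whenever an answer is given. That answer is then accurate to within $6(m+1)\gamma+\gamma\le a$. It remains to bound $\Pr(A)$.

\emph{Stopping forces a large potential.} Let $\chi$ be the Huber function, defined by $\chi(0)=0$ and $\chi'=\mathrm{clip}$, and let $\psi(x)=x-\chi(x)$. Define
\[
\Phi=\sum_{j=0}^m2^jP_j\psi(h_j)+2^{m+1}Ph_{m+1}=\sum_{j=0}^m2^j\big(P_j\psi(h_j)-Ph_j\big),
\]
where the second equality uses \eqref{eq:inv}. Initially $\Phi=0$. We have $\psi'=1-\mathrm{clip}$ and $\psi(x+y)\ge\psi(x)+\psi'(x)y-y^2/2$. By the first expression for $\Phi$, an update $(j,\sigma,f)$ changes $\Phi$ by at least
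\[
2^j\Big(\sigma\gamma e_j(f)-\frac{\gamma^2}2\Big)-2^{j+1}\Big(\frac{\sigma\gamma}2e_{j+1}(f)+\frac{\gamma^2}8\Big)=2^j\Big(\gamma\cdot\text{gap}-\frac{3\gamma^2}4\Big).
\]
From now on, $\Phi$ and $h_j$ denote final values. On $A\setminus E$ we get $\Phi\ge\gamma^2N/4\ge1/4$. Gaps are never below $-2$, so $\Phi\ge-3\gamma N\ge-6\gamma K$ always. Since $\gamma K\ge1$,
\begin{equation}\label{eq:low}
\E[\Phi\mathbf 1_A]\ge\tfrac14\Pr(A)-7\gamma K\beta .
\end{equation}

\emph{The potential is small on average.} Fix $j\le m$ and a point $Z_i$ of block $j$. Let $\mu$ be the law of the transcript given the reserve. Let $\mu'$ be its law when $Z_i$ is replaced by an independent copy.

For a fixed history, the replacement changes $e_j(f)$ by at most $2/b$ and changes no other estimate. Mark the triples at levels $j-1$ and $j$, and mark the answers as well if $j=0$. Only marked weights change, and their logarithms change by at most $\eta=2\tau/(\gamma b)$. Since $N\le2K$, the number of marked edges on a path is at most
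\[
J_j=6K2^{-j}+q\,\ind{j=0}+5u .
\]
Put $\kappa_j=4\eta\sqrt{5uJ_j}$. Because $\sum_j2^jJ_j\le Q$, the choice of $b$ gives
\begin{equation}\label{eq:kappa}
\sum_{j=0}^m2^j\kappa_j^2\le80\,uQ\eta^2\le\frac{320}{36^2}<\frac14 .
\end{equation}
In particular, $\kappa_j\le1/2$ and $5J_j\eta^2=\kappa_j^2/(16u)\le u$. Write $D=\mu'/\mu$. Applying Lemma~\ref{lem:lr} in both directions, and using $\log(1+\kappa_j)\ge\kappa_j/2$, we obtain
\begin{equation}\label{eq:tails}
\mu\{D<1-\kappa_j\}\le\beta,\qquad\mu'\{D>1+\kappa_j\}\le\beta .
\end{equation}

The modified reserve has the same law as the original one and is independent of $Z_i$. Writing $x_\omega$ for the value of $h_j(Z_i)$ under the transcript $\omega$, we therefore have
\[
\E\big[\mathbf 1_A\big(\psi(h_j(Z_i))-Ph_j\big)\big]
=\E\sum_{\omega\in A}\big(\mu(\omega)\psi(x_\omega)-\mu'(\omega)x_\omega\big)
=\E\sum_{\omega\in A}\mu(\omega)\big((1-D(\omega))x_\omega-\chi(x_\omega)\big).
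\]
For $|y|\le1$ and every $x$, we have $yx-\chi(x)\le y^2/2$. The terms with $|1-D|\le\kappa_j$ thus contribute at most $\Pr(A)\kappa_j^2/2$. Each remaining term is at most $|\mu(\omega)-\mu'(\omega)|\,|x_\omega|$. By \eqref{eq:inv} and \eqref{eq:tails}, these contribute at most $2\beta\cdot2\gamma K2^{-j}$. Averaging over $i$, summing over $j$ with weights $2^j$, and using \eqref{eq:kappa},
\begin{equation}\label{eq:up}
\E[\Phi\mathbf 1_A]\le\tfrac18\Pr(A)+4(m+1)\gamma K\beta .
\end{equation}

Together with $\gamma K\le2/\gamma$, inequalities \eqref{eq:low} and \eqref{eq:up} give $\Pr(A)\le176(m+1)\beta/\gamma<\delta/2$. Hence $\Pr(A\cup E)\le\delta$.
\end{proof}

\subsection{The lower bound}

We need an increasing random sequence whose terms reveal almost nothing about their positions. Such sequences are known \cite{jsc}; we include a short proof.

\begin{lemma}\label{lem:ramsey}
For every $m\ge1$ and $\zeta>0$, there are an integer $G$ and random integers $1\le V_1<\dots<V_m\le G$ with the following property. For any $I,I'\subseteq\{1,\dots,m\}$ of equal size, the subsequences $V_I$ and $V_{I'}$ are within $\zeta$ in total variation.
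\end{lemma}

\begin{proof}
Consider a game in which one player picks an increasing sequence $v$. For each of the at most $4^m$ pairs $(I,I')$, the other picks a function $f_{I,I'}$ from the $|I|$-element subsets of $\{1,\dots,G\}$ to $[0,1]$. The first player pays $\sum_{I,I'}\big(f_{I,I'}(v_I)-f_{I,I'}(v_{I'})\big)$.

Given the functions, color each subset of size at most $m$ by the list of values $\lfloor4^mf_{I,I'}/\zeta\rfloor$ that apply to it. The number of colors is bounded in terms of $m$ and $\zeta$. For large $G$, Ramsey's theorem provides an $m$-element set in which all subsets of the same size have the same color. By playing this set, the first player pays at most $\zeta$.

By the minimax theorem, some random sequence has expected payment at most $\zeta$ against all choices of functions. The largest expected payment is the sum of the total variation distances.
\end{proof}

\paragraph{The population.} Fix $n,k,d$, a mass $p\in(0,1]$, an even integer $B\ge4k$, and an integer $W$. Take $G$ from Lemma~\ref{lem:ramsey} with $m=BW$ and $\zeta=1/W$. There are $d$ groups, each an ordered list of $BW$ individuals, cut into $B$ consecutive \emph{cells} of $W$ individuals. Individual $i$ has a key $r_i\in(\mathbb Z/G\mathbb Z)^k$, and the keys are independent and uniform.

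The distribution $P$ spreads mass $p$ evenly over the points $(i,r_i)$ and puts the rest on one background point. A guarantee that holds for every $P$ and every analyst also holds on average over the keys. The set of possible points is finite, so it embeds in any countably infinite space.

\paragraph{The analyst.} Initially all cells are \emph{active}. In round $t$, the analyst draws an independent sequence from Lemma~\ref{lem:ramsey} for each group and assigns its terms, in order, to the individuals of that group. For each active individual $i$, with value $V_i$, the analyst publishes $V_i+r_{i,t}$ modulo $G$.

This defines a function $v_t$ on all possible points. At $(i,r)$ with $i$ active, subtract $r_t$ from the published number and take the representative in $\{1,\dots,G\}$. At all other points, let $v_t=0$. Thus $v_t(i,r_i)=V_i$ for active $i$. The request may be any function of $v_t$ and the set of active cells.

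Suppose the reply determines a function $g_t:\{1,\dots,d\}\times\{0,\dots,G\}\to[0,1]$. The \emph{average} of a cell in group $j$ is the mean of $g_t(j,V_i)$ over its members. Say that a group is \emph{split} in round $t$ if two of its active cells have averages that differ by at least $1/2$. Some two consecutive active cells then have averages that differ by at least $1/(2B)$. The analyst deactivates the first such pair in each split group. Every group always keeps an even number, at least $B-2k$, of active cells.

\begin{lemma}\label{lem:attack}
Let $S\sim\Bin(n,p)$ count the sample points other than the background point. For any procedure, with probability at least $1-24kdB^3/W$, the total number of splits over all rounds and groups is at most $S$.
\end{lemma}

\begin{proof}
Fix a round $t$ and a group $j$. Condition on the sample, the randomness of the procedure, the earlier rounds, the current values of the other groups, and the numbers now published for individuals outside the sample. For those individuals, the key entry $r_{i,t}$ has not been used before. Their published numbers are therefore uniform and independent of the values and of the rest of the conditioning. So the current sequence $V$ of group $j$ keeps its law, and $g_t$ is a function of $V_I$, where $I$ is the set of positions of the active sampled individuals in the group.

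Take two consecutive active cells that contain no sampled individual, and let $\Delta$ be the difference of their averages. Let $i<i'$ be positions in the union of these cells. Their ranks within $I\cup\{i,i'\}$ do not depend on the choice of $i$ and $i'$. By Lemma~\ref{lem:ramsey}, all the expectations $\E[g_t(j,V_i)g_t(j,V_{i'})]$ are therefore within $1/W$ of a single number $\nu\ge0$.

Let $\sigma_i=1$ on the first cell and $\sigma_i=-1$ on the second. Then $\sum_{i\ne i'}\sigma_i\sigma_{i'}=-2W$, so
\[
\E\Delta^2\le\frac1{W^2}\Big(2W-2W\nu+\frac{4W^2}{W}\Big)\le\frac6W,
\qquad
\Pr\Big(|\Delta|\ge\frac1{2B}\Big)\le\frac{24B^2}W .
\]
There are at most $kdB$ such pairs over all rounds and groups. Outside an event of probability $24kdB^3/W$, every deactivated pair thus contains a sampled individual. The deactivated pairs are disjoint, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
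Take $d=1$ and $p\in(\eps,1]$, and place the population in the response space. Each cell has mass $w=p/B$. Choose $B$ so large that $(B-2k)w\ge\eps+3w$. In round $t$, request
\[
\T_\lambda(x)=\{y:v_t(y)\le\lambda\},\qquad\Lambda=[0,G],\qquad\alpha=\eps+2w,
\]
and put $g_t(1,v)=\ind{v>\lhat_t}$.

If $\lhat_t$ is valid, the values above $\lhat_t$ have mass at most $\eps+2w$. The active mass is at least $\eps+3w$, so the lowest active cell has average $0$, and $\lhat_t>0$. If $\lhat_t$ is also tight, the values at or above $\lhat_t$ have mass at least $2w$, so the highest active cell has average $1$.

A successful procedure therefore causes $k$ splits. By Lemma~\ref{lem:attack},
\[
\Pr\big(\Bin(n,p)\ge k\big)\ge1-\delta-24kB^3/W .
\]
Let $W\to\infty$ and then $p\downarrow\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If $n\eps<k$, Theorem~\ref{thm:lower} and Chebyshev's inequality give $3/4\le k/(k-n\eps)^2$. Hence $n\eps\ge k-2\sqrt k$.

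Next take one request with $\Lambda=\{0,1\}$, $\alpha=1/2$, and a binary $\ell_0$ whose mean is either $1/2+\eps$ or $1/2-2\eps$. The output must be $1$ in the first case and $0$ in the second. The two laws of the sample have Kullback--Leibler divergence $O(n\eps^2)$, so Pinsker's inequality gives $n\ge c/\eps^2$.

For the upper bound, apply Theorem~\ref{thm:valid} with
\[
a=\frac{\rho\eps}{32},\qquad\delta'=\frac\delta2,\qquad n_1=\Big\lceil\frac{k+4\rho^{-1}\log(2/\delta)}{(1-\rho/8)^2\,\eps}\Big\rceil .
\]
The binomial mean $\nu=n_1\eps(1-\rho/8)$ satisfies
\[
\nu-\sqrt{2\nu\log(2/\delta)}\ \ge\ (1-\rho/8)\nu-4\rho^{-1}\log(2/\delta)\ \ge\ k .
\]
Chernoff's bound then gives $\Pr(\Bin(n_1,\eps-4a)<k)\le\delta/2$. Put $\LL=\log(k/(\rho\eps\delta))$. We have $n_1\le(1+\rho/2)k/\eps+C\LL/(\rho\eps)$, and Proposition~\ref{prop:ref} gives
\[
n_0\le\frac{C\LL^5}{a^2}+\frac{C\LL^{7/2}\sqrt{n_1}}a\le\frac{\rho n_1}4+\frac{C\LL^7}{\rho a^2}.
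\]
Adding these bounds proves the inequality. For the final assertion, take the limit with $\rho$ fixed and then let $\rho\to0$.
\end{proof}

\subsection{General families and learning}

We use three standard facts about a class of binary functions with VC dimension at most $d$. In (ii) and (iii), the target is a fixed member of the class, the $w$ points are i.i.d., and the conclusion holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(i)] The class induces at most $(w+1)^d$ patterns on $w$ points (Sauer's lemma).
\item[(ii)] If $w\ge C(d\log(1/\eps)+\log(1/\zeta))/\eps$, every member that agrees with the target on the points differs from it with probability at most $\eps/4$ \cite{behw}.
\item[(iii)] There is a learning rule that, given $w\ge C(d+\log(1/\zeta))/\eps$ points labeled by the target, returns a classifier that differs from the target with probability at most $\eps/4$ \cite{hanneke}.
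\end{enumerate}
In this subsection, $\LL=\log(kd/(\eps\delta))$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
For each request, take $w$ new queue points $Z_i$ and independent uniforms $U_i$, with $w$ as in (ii) for $\zeta=\delta/(4k)$. Call two parameters equivalent if they give the same values of $\ind{U_i<\ell_\lambda(Z_i)}$ and $\ind{U_i<c_\lambda(Z_i)}$ for all $i$. Let $O$ consist of $\lambda_{\max}$ and one member of each equivalence class. By (i), $|O|\le(w+1)^{2d}+1$. Send the referee the functions $\ell_\lambda$ and $c_\lambda$ for $\lambda\in O$, with the score
\[
s(\lambda,e)=\frac12\max\Big\{e(\ell_\lambda)-\alpha+\frac\eps2,\ \ \max_{\lambda'\in O}\min\Big\{e(c_\lambda)-e(c_{\lambda'}),\ \alpha-\frac\eps2-e(\ell_{\lambda'})\Big\}\Big\},
\]
and return its answer $\lhat$. Use accuracy $a=\eps/10$ and failure probability $\delta/2$.

The cheapest $\lambda\in O$ with $R(\lambda)\le\alpha-\eps/2$ has $s(\lambda,P)\le0$. An accurate answer therefore has $2s(\lhat,P)\le\eps/5$, which implies validity.

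For tightness, fix $\lambda^*$ with $R(\lambda^*)\le\alpha-\eps$ and with cost within $\eps/4$ of the infimum in \eqref{eq:tight}. It is determined before the batch is drawn. Apply (ii) to both classes. With probability at least $1-\delta/(2k)$, the representative $\lambda'$ of $\lambda^*$ has $R(\lambda')\le\alpha-3\eps/4$ and $Pc_{\lambda'}\le Pc_{\lambda^*}+\eps/4$. For this $\lambda'$, the second entry of the inner minimum exceeds $\eps/5$. Hence $Pc_{\lhat}\le Pc_{\lambda'}+\eps/5$, and \eqref{eq:tight} follows. The total failure probability is at most $\delta$.

The queue has $kw$ points. The referee answers $k$ queries with $\log M\le Cd\LL$, so
\[
n_0\le\frac{Cd\LL^5}{\eps^2}+\frac{Cd\LL^{7/2}\sqrt k}\eps\le\frac{kd}\eps+\frac{Cd\LL^7}{\eps^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(a) In each round, take $w$ new queue points, with $w$ as in (iii) for $\zeta=\delta/(2k)$. Run the rule of (iii) on every labeling of their features that $\HH$ realizes. This produces at most $(w+1)^d$ classifiers. Fix $h^*\in\HH$ with error within $\eps/4$ of the infimum. With probability at least $1-\zeta$, some classifier on the list differs from $h^*$ with probability at most $\eps/4$. Let the referee minimize the error over the list, with $a=\eps/2$ and failure probability $\delta/2$. The reserve is bounded as in the preceding proof.

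For the lower bound, we use Assouad's argument. Let the feature be uniform on $d$ shattered points. At the $j$th point, let the label have mean $1/2+4\eps\sigma_j$, where the signs $\sigma_j$ are independent and uniform. The excess error of $g$ is $(8\eps/d)\sum_j|g(j)-\ind{\sigma_j=1}|$. Flipping one sign changes the law of the sample by $O(n\eps^2/d)$ in Kullback--Leibler divergence. If $n\le cd/\eps^2$, the change in total variation is at most $1/10$, and the expected excess error is at least $8\eps\cdot0.45=3.6\eps$. A successful procedure has expected excess error at most $\eps+8\eps\delta\le3\eps$, a contradiction.

(c) Use the population and analyst above, with $p=16\eps$ and $B=4k$. The features of a point are its group and its value under $v_t$; assign the background point to group $1$. The label is $1$ on the upper half of the active cells of each group and $0$ everywhere else. Some classifier in $\HH$ has error zero.

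Each group has active mass at least $p/(2d)$. If a group is not split, the error rate of $g_t$ on its active part exceeds $1/4$, which contributes more than $2\eps/d$ to the total error. An output with error at most $\eps$ therefore splits at least $d/2$ groups. Lemma~\ref{lem:attack}, with $W\to\infty$, gives $\Pr(\Bin(n,16\eps)\ge kd/2)\ge1-\delta$. By Markov's inequality,
\begin{equation}\label{eq:kd}
n\ge\frac{(1-\delta)\,kd}{32\,\eps}.
\end{equation}
This argument needs only $\eps\le1/16$. For halfspaces, map $(j,v)$ to the vector in $\R^{2d}$ with entry $1$ in position $j$, entry $v$ in position $d+j$, and zeros elsewhere. Every classifier $\ind{v>\lambda_j}$ then becomes a halfspace.

(b) A class of infinite Littlestone dimension contains thresholds of every finite length, by a theorem of Shelah and Hodges; see \cite{almm}. That is, for each $G$ there are points $x_0,\dots,x_G$ and classifiers $h_0,\dots,h_G\in\HH$ with $h_j(x_v)=\ind{v\ge j}$. Apply the proof of (c) with one group, replacing the value $v$ by $x_v$.
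\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
For the term $d/\eps^2$, use the distributions in the proof of Theorem~\ref{thm:learn}(a). Take the family of all $2^d$ labelings, with zero loss and with misclassification as the cost.

For the term $kd/\eps$, use the construction in the proof of Theorem~\ref{thm:learn}(c), with $3\eps$ in place of $\eps$ and with each population point serving as both $x$ and $y$. For $\lambda\in[-1,G]^d$, let $\T_\lambda$ flag a point of group $j$ when its value exceeds $\lambda_j$. The loss indicates an unflagged point with label $1$, the cost indicates a flag, and $\alpha=\eps$. Neither class shatters two points of the same group, so the dimension is at most $d$.

The perfect classifier has zero risk, and its cost is the mass of label $1$. A valid and tight output therefore misses mass at most $\eps$ and wrongly flags mass at most $2\eps$. Its classification error is at most $3\eps$, so \eqref{eq:kd} gives $n\ge(1-\delta)kd/(96\eps)$.
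\end{proof}

\end{document}
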